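\documentclass[reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\rs}{\varrho_0}
\newcommand{\J}{\widetilde F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\dd}{\mathop{}\!\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}

\title[Implicit Gauss--Newton drifting for $f$-divergences]{Implicit Gauss--Newton drifting converges\\ for $f$-divergences, without lifted convexity}
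\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dumont, Lacombe and Vialard showed that implicit Gauss--Newton drifting converges when the objective is a continuous convex function of the generator, the network size being sent to infinity before the number of steps.
We prove convergence with none of these three restrictions, for strictly convex $f$-divergences, on generators that are gradients of convex functions.
The target may have any measurable density bounded above and below on a convex body.
Every step size is allowed unless $f$ is globally Lipschitz, in which case the step size must exceed an explicit threshold.
This covers the Jensen--Shannon, Hellinger, $\chi^2$ and both Kullback--Leibler divergences.
The iterates tend to the Brenier map as the network size and the number of steps grow in any manner, uniformly in the initialization.
The main step is to show that the scheme has no spurious fixed point, by means of a double obstacle problem for the Monge--Amp\`ere operator.
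\end{abstract}
\maketitle

\section{Introduction}

A one-step generative model is a map $T:\bR^d\to\bR^d$ that turns samples of a simple source $\rs$, usually a Gaussian, into approximate samples of a target $\gamma$.
Training it means choosing a divergence $D$ and decreasing the \emph{lifted} functional
\[
\J(T)\coloneqq D(T_*\rs\,|\,\gamma)
\]
over a class of neural networks.
We ask for which divergences a descent method in the metric of $L^2(\rs)$ is certain to reach the target.
\smallskip

\noindent\textbf{Gauss--Newton drifting.}
Drifting models \cite{Deng} train the generator to follow a prescribed vector field.
Dumont, Lacombe and Vialard \cite{DLVb} observed that if this field is a Wasserstein gradient, then the Gauss--Newton method performs a natural gradient descent of $\J$.
Their convergence result concerns the implicit form of this descent.
Let $K\subset L^2(\rs)$ be closed and convex, and let $K_n\subset K$ be increasing network classes.
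Given a step size $\tau>0$ and tolerances $\eps_n\to0$, one picks
\begin{equation}\label{eq:scheme}
g^n_{k+1}\in K_n\quad\text{with}\quad
\Phi(g^n_{k+1},g^n_k)\le\inf_{S\in K_n}\Phi(S,g^n_k)+\eps_n,
\qquad
\Phi(S,T)\coloneqq\J(S)+\frac{\|S-T\|^2}{2\tau}.
\end{equation}
In \cite[Prop.~2.6]{DLVb}, $\bigcup_nK_n$ is dense in $K$, the initializations converge, and $\J$ is \emph{convex}, \emph{strongly continuous} and bounded below.
The conclusion is that the \emph{iterated limit} $\lim_k\lim_ng^n_k$ is the minimizer of $\J$.
The authors note that recovery sequences can replace continuity \cite[Rem.~2.9]{DLVb}.
Convexity is the serious restriction, and their example is the relative entropy with respect to a strongly log-concave target.
They ask for other functionals, possibly with no convexity, for which the scheme converges.
\smallskip

\noindent\textbf{Other guarantees.}
The scheme on the whole set of gradients of convex functions was studied, again under convexity, in \cite{DLVa}.
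Zheng, Wang and Yang \cite{ZWY} bound the error of neural proximal iterates uniformly in time, for differentiable and strongly convex energies.
Jin et al.\ \cite{Jin} treat parameterized flows under a Polyak--{\L}ojasiewicz inequality and a bound on a projection error.
Results without log-concavity are available for entropic objectives in other geometries: Wasserstein proximal schemes under a logarithmic Sobolev inequality \cite{LMSS}, and the parabolic Monge--Amp\`ere iteration under Hessian bounds on the iterates \cite{DL}.
For triangular maps, spurious local minima are excluded in \cite{BMZ}.
None of these results applies to \eqref{eq:scheme} for the class of objectives that we now describe.
\smallskip

\noindent\textbf{The class of $f$-divergences.}
Let $h:(0,\infty)\to[0,\infty)$ be strictly convex with $h(1)=0$.
We write $h(0)$, $h'(0)$ and $h'(\infty)$ for the limits, possibly infinite, of $h$ and of its one-sided derivatives.
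If $\mu=s\gamma+\mu^\perp$ is the Lebesgue decomposition of a probability measure $\mu$, the $f$-divergence generated by $h$ is
\[
D_h(\mu\,|\,\gamma)\coloneqq\int h(s)\dd\gamma+h'(\infty)\,\mu^\perp(\bR^d).
\]
From now on $D=D_h$.

\begin{example}[Usual divergences]\label{ex:div}
The Kullback--Leibler (KL) divergence has $h(s)=s\log s-s+1$, and the KL divergence with its arguments exchanged (maximum likelihood) has $h(s)=s-1-\log s$.
The Jensen--Shannon, squared Hellinger and $\chi^2$ divergences, which are common in adversarial training \cite{NCT}, are generated by
\[
s\log\frac{2s}{1+s}+\log\frac2{1+s},\qquad(\sqrt s-1)^2,\qquad(s-1)^2.
\]
In all five cases $h'$ is unbounded. In all but the second, $h(0)<\infty$.
\end{example}

\begin{example}[The lift is neither convex nor continuous]
Let $\gamma$ be uniform on a convex body containing $0$, and let $f^\star$ be the Brenier map from $\rs$ to $\gamma$.
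For the squared Hellinger distance, $\J(af^\star)=2-2a^{d/2}$ for $a\in[0,1]$, which is strictly concave if $d\ge3$.
Moreover, for every $h$, the functional $\J$ is discontinuous at its minimizer.
Indeed, $f^\star$ is a limit of gradients of piecewise affine convex functions, at which $\J=h(0)+h'(\infty)>0$.
\end{example}

In the next section we show that \eqref{eq:scheme} converges nonetheless, and that the two limits can be taken together.
In particular, one network of large enough size brings every initialization close to $f^\star$ and keeps it there forever.

\section{Global convergence of the implicit scheme}

We first state the main result (Theorem~\ref{thm:main}) and reduce it to the uniqueness of a fixed point (Proposition~\ref{prop:fixed}).
We then prove this uniqueness.
Notation and standard facts on convex functions are collected in the appendix.

\subsection{The convergence result}
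We make the following assumptions.
\begin{itemize}
\item[(A1)] The source $\rs$ has a finite second moment and a positive $C^1$ density, with $\nabla\rs\in L^1$ and $|x|^{d+2}\rs(x)\to0$ at infinity. Nondegenerate Gaussians qualify.
\item[(A2)] The target $\gamma$ is supported on a compact convex set $Y$ with nonempty interior and diameter $R$. It has a Borel density with $0<\gamma_-\le\gamma\le\gamma_+<\infty$ on $Y$.
\item[(A3)] $h'(\infty)-h'(0)>R^2/(2\tau)$.
\end{itemize}
Assumption (A3) holds for \emph{every} $\tau>0$ unless $h$ is globally Lipschitz, so it is void in Example~\ref{ex:div}. We set
\[
\cC\coloneqq\{\ph:\bR^d\to\bR\text{ convex}:\nabla\ph\in Y\text{ a.e.}\},\qquad K\coloneqq\{\nabla\ph:\ph\in\cC\}.
\]
The set $K$ is convex and compact in $L^2(\rs)$, and $\J$ is lower semicontinuous on it (Appendix~\ref{app:facts}).
By Brenier's theorem \cite{Bre}, $\J$ vanishes at exactly one point of $K$, the optimal transport map $f^\star$.

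\begin{definition}[Density in energy]
An increasing sequence of sets $K_n\subset K$ is \emph{dense in energy} if every $T\in K$ with $\J(T)<\infty$ is the limit of maps $T_j\in\bigcup_nK_n$ with $\limsup_j\J(T_j)\le\J(T)$.
\end{definition}

\noindent This is the recovery condition of \cite[Rem.~2.9]{DLVb}. For a continuous functional it is ordinary density.

\begin{theorem}[Convergence, uniformly in time and in the initialization]\label{thm:main}
Assume \textup{(A1)--(A3)}. Let $(K_n)$ be dense in energy and let $\eps_n\ge0$ tend to $0$.
For every $\delta>0$ there is $N$ such that all iterates of \eqref{eq:scheme}, from any $g^n_0\in K$, satisfy
\[
\|g^n_k-f^\star\|\le\delta\quad\text{and}\quad\J(g^n_k)\le\delta\qquad\text{for all }n\ge N\text{ and }k\ge N.
\]
\end{theorem}

The choice $K_n=K$, $\eps_n=0$ gives convergence of the exact scheme.
For a concrete architecture, fix a closed ball $\overline B(y_0,r_0)\subset Y$ and put $T^\circ(x)\coloneqq y_0+r_0x/\sqrt{1+|x|^2}$.
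Consider gradients of log-sum-exp networks \cite{CGP} with a skip connection,
\begin{equation}\label{eq:net}
x\mapsto\alpha T^\circ(x)+(1-\alpha)\frac{\sum_{i=1}^ny_i\,e^{\lambda x\cdot y_i+b_i}}{\sum_{i=1}^ne^{\lambda x\cdot y_i+b_i}},
\qquad\alpha\in(0,1),\ \lambda>0,\ y_i\in Y,\ b_i\in\bR.
\end{equation}

\begin{corollary}[Softmax networks and estimated targets]\label{cor:net}
Assume \textup{(A1)--(A3)} and $h(0)<\infty$. The classes $K_n$ defined by \eqref{eq:net} are dense in energy, so Theorem~\ref{thm:main} applies to them.

Let moreover $\gamma_n$ be probability densities on $Y$, bounded above and below by fixed positive constants, with $\gamma_n\to\gamma$ in $L^1$.
Then the theorem remains true if $\gamma$ is replaced by $\gamma_n$ in the objective of the $n$-th network.
\end{corollary}

\noindent The proof is in Appendix~\ref{app:net}.
For instance, $\gamma_n$ may be a strongly $L^1$-consistent histogram estimator built from $n$ samples \cite{DG}, clipped to $[\gamma_-,\gamma_+]$ on $Y$ and renormalized. The conclusion then holds almost surely.

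Call $T\in K$ a \emph{fixed point} if it minimizes $\Phi(\cdot,T)$, that is,
\begin{equation}\label{eq:fixed}
\J(T)\le\J(S)+\frac{\|S-T\|^2}{2\tau}\qquad\text{for all }S\in K.
\end{equation}
The theorem follows from the next two statements. The first takes the place of convexity.

\begin{proposition}[No spurious fixed point]\label{prop:fixed}
Under \textup{(A1)--(A3)}, the only fixed point is $f^\star$.
\end{proposition}

The second is a Lyapunov argument of a classical kind.
Recall that $J_n$ \emph{$\Gamma$-converges} to $J$ if $\liminf J_n(S_n)\ge J(S)$ whenever $S_n\to S$, and if every $S$ is the limit of some $S_n$ with $\limsup J_n(S_n)\le J(S)$.

\begin{lemma}[From fixed points to uniform convergence]\label{lem:transfer}
Let $K$ be any compact subset of a Hilbert space, and let $J_n:K\to[0,\infty]$ $\Gamma$-converge to $J$.
Assume that $J(f^\star)=0$ and that $f^\star$ is the only fixed point for $J$.
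Let $g^n_{k+1}$ minimize $J_n+\|\cdot-g^n_k\|^2/(2\tau)$ up to $\eps_n\to0$.
Then $g^n_k\to f^\star$ and $J_n(g^n_k)\to0$ as $\min(n,k)\to\infty$, uniformly over all such sequences.
\end{lemma}

\begin{proof}
Let $M(g)\coloneqq\min_K\{J+\|\cdot-g\|^2/(2\tau)\}$, and define $M_n$ from $J_n$ in the same way, with an infimum.
By $\Gamma$-convergence and compactness, $M_n\to M$ pointwise.
For large $n$ these functions are finite and equi-Lipschitz, so $\eta_n\coloneqq\eps_n+2\sup_K|M_n-M|\to0$.
Since $M_n\le J_n$, every step $g\to g'$ of the $n$-th scheme satisfies
\begin{equation}\label{eq:step}
J_n(g')\le M(g)+\eta_n\qquad\text{and}\qquad M(g')\le M(g)+\eta_n.
\end{equation}

Fix $\delta>0$. We claim that there is an integer $j$ such that, for $n\ge j$, every step with $M(g)\ge\delta$ satisfies $M(g')\le M(g)-1/j$.
Otherwise, take a violating step for each $j$ and extract a limit $(g,g')$.
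Then $M(g')\ge M(g)\ge\delta$, and the $\liminf$ inequality gives
\[
J(g')+\frac{\|g'-g\|^2}{2\tau}\le M(g)\le M(g')\le J(g').
\]
Hence $g'=g$ and $J(g)=M(g)$. So $g$ is a fixed point, $g=f^\star$ and $M(g)=0$, a contradiction.

For $n\ge j$ with $\eta_n\le\delta$, we get $M(g^n_{k+1})\le\max\{2\delta,M(g^n_k)-1/j\}$.
Therefore $M(g^n_k)\le2\delta$ for all $k\ge j\max_KM$, and then $J_n(g^n_{k+1})\le3\delta$ by \eqref{eq:step}.
Finally, $M$ is continuous and vanishes only at $f^\star$, so the compact sets $\{M\le2\delta\}$ shrink to $\{f^\star\}$ as $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $J_n\coloneqq\J$ on $K_n$ and $J_n\coloneqq+\infty$ elsewhere.
By lower semicontinuity and density in energy, $J_n$ $\Gamma$-converges to $\J$.
Apply Proposition~\ref{prop:fixed} and Lemma~\ref{lem:transfer}.
\end{proof}

\subsection{Two estimates on Monge--Amp\`ere measures}
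To prove Proposition~\ref{prop:fixed}, we will change the potential of a fixed point by $O(t)$ in the uniform norm.
The expected gain in energy is of order $t$.
The proximal cost can also be of order $t$, because the map may have jumps and the perturbation may move them.
The estimates of this subsection will reduce the cost to $o(t)$.

It is convenient to pull the target back to the source space.
For $\ph\in\cC$, let $O_\ph\subset Y$ be the interior of $\dom\ph^*$, and set
\[
m_\ph\coloneqq(\nabla\ph^*)_*(\gamma|_{O_\ph}),\qquad
\sigma_\ph\coloneqq\frac{\gamma(\nabla\ph)\det D^2\ph}{\rs}.
\]
Thus $m_\ph(E)=\gamma(\partial\ph(E))$ for Borel sets $E$, and $m_\ph$ has mass $\gamma(O_\ph)\le1$.
By the area formula \eqref{eq:area}, its Lebesgue decomposition is $m_\ph=\sigma_\ph\rs+m_\ph^\perp$.

The same formula describes $(\nabla\ph)_*\rs$.
The set $\{\sigma_\ph=0\}$ is sent to a singular measure.
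The set $\{\sigma_\ph>0\}$ is sent to a measure $s\gamma$, with $s\circ\nabla\ph=1/\sigma_\ph$ on that set and $\gamma(\{s>0\})=\int\sigma_\ph\dd\rs$.
With $\Xi(a)\coloneqq a\,h(1/a)$ and $\Xi(0)\coloneqq h'(\infty)$, we obtain
\begin{equation}\label{eq:J}
\J(\nabla\ph)=\int\Xi(\sigma_\ph)\dd\rs+h(0)\Big(1-\int\sigma_\ph\dd\rs\Big).
\end{equation}
When $h(0)<\infty$, this reads
\begin{equation}\label{eq:J2}
\J(\nabla\ph)=h(0)+\int\Psi(\sigma_\ph)\dd\rs,\qquad\Psi(a)\coloneqq\Xi(a)-h(0)a.
\end{equation}
The function $\Xi$ is nonnegative, strictly convex, vanishes only at $1$, and has slope $h(0)$ at infinity.
In particular $\Psi$ is strictly decreasing.

If $\ph\in\cC$ and $\psi$ is convex with $v\coloneqq\psi-\ph$ bounded, then $\dom\psi^*=\dom\ph^*$.
Hence $\psi\in\cC$, and $m_\psi$ has the same mass as $m_\ph$.
We set
\[
I(\ph,\psi)\coloneqq\int v\dd(m_\ph-m_\psi).
\]
This symmetric quantity is the real analogue of Aubin's $I$-functional \cite{Aub}.
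Lower bounds for it underlie the stability estimates of Berman \cite{Ber21} and of Delalande and M\'erigot \cite{DM}.
We need a bound that involves only the pointwise Hessian of one of the two potentials.

\begin{lemma}[Energy estimate]\label{lem:energy}
For $\ph,\psi\in\cC$ with $v=\psi-\ph$ bounded,
\begin{equation}\label{eq:energy}
\int_{\{\sigma_\ph>0\}}\frac{\sigma_\ph|\nabla v|^2}{\tr D^2\ph}\dd\rs\le\frac{d\,\gamma_+}{\gamma_-}\,I(\ph,\psi).
\end{equation}
Consequently, if $\ph$ is fixed and $\ph+v_t\in\cC$, with $v_t$ bounded and $I(\ph,\ph+v_t)=O(t^2)$, then
\begin{equation}\label{eq:small}
\rs(\{\sigma_\ph\ge\eps,\ |\nabla v_t|\ge\kappa\})=o(t)\qquad\text{for all }\eps,\kappa>0.
\end{equation}
\end{lemma}

\begin{proof}
Let $\ph_\theta\coloneqq\ph+\theta v$.
For $y\in O_\ph$, the function $\ell_y(\theta)\coloneqq\ph_\theta^*(y)$ is finite and convex on $\bR$.
For a.e.\ such $y$, it has the subgradients $-v(\nabla\ph^*(y))$ at $0$ and $-v(\nabla\psi^*(y))$ at $1$.
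The Borel function
\[
H(\theta,y)\coloneqq\liminf_{j\to\infty}j^2\big[\ell_y(\theta+1/j)+\ell_y(\theta-1/j)-2\ell_y(\theta)\big]\ge0
\]
equals $\ell_y''(\theta)$ for a.e.\ $\theta$. Therefore
\begin{equation}\label{eq:IH}
\int_0^1\!\!\int_{O_\ph}H(\theta,y)\dd\gamma(y)\dd\theta
\le\int_{O_\ph}\big[v(\nabla\ph^*)-v(\nabla\psi^*)\big]\dd\gamma=I(\ph,\psi).
\end{equation}

Fix $\theta\in(0,1)$ and a point $x$ where $\ph$ and $\psi$ are twice differentiable and $A\coloneqq D^2\ph(x)>0$.
Put $y=\nabla\ph_\theta(x)$ and $A_\theta=D^2\ph_\theta(x)\ge(1-\theta)A$.
Testing the supremum that defines $\ell_y(\theta+\eta)$ at $x-\eta A_\theta^{-1}\nabla v(x)$ gives
\[
\ell_y(\theta+\eta)\ge\ell_y(\theta)-\eta v(x)+\tfrac12\eta^2A_\theta^{-1}\nabla v(x)\cdot\nabla v(x)+o(\eta^2).
\]
Hence $H(\theta,y)\ge|\nabla v(x)|^2/\tr A_\theta$.
On positive definite matrices, $\det/\tr$ is nondecreasing in each eigenvalue and homogeneous of degree $d-1$.
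The area formula for $\ph_\theta$ thus yields
\[
\int_{O_\ph}H(\theta,\cdot)\dd\gamma\ge\gamma_-(1-\theta)^{d-1}\int_{\{\sigma_\ph>0\}}|\nabla v|^2\,\frac{\det D^2\ph}{\tr D^2\ph}\dd x.
\]
Insert this in \eqref{eq:IH} and use $\det D^2\ph\ge\sigma_\ph\rs/\gamma_+$ to get \eqref{eq:energy}.

Let $E_t$ be the set in \eqref{eq:small}. By Cauchy--Schwarz and \eqref{eq:energy},
\[
\rs(E_t)^2\le\frac{Ct^2}{\eps\kappa^2}\int_{E_t}\tr D^2\ph\dd\rs.
\]
Since $\tr D^2\ph\in L^1(\rs)$ by \eqref{eq:ibp}, we first get $\rs(E_t)\to0$.
The last integral then tends to $0$, which proves \eqref{eq:small}.
\end{proof}

Estimate \eqref{eq:small} says nothing where $\sigma_\ph$ is small.
This region matters when $h'(\infty)<\infty$, because generated measures with a singular part can then have finite energy.
The next lemma deals with it.

\begin{lemma}[Large displacements carry little volume]\label{lem:layer}
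Let $\ph\in\cC$ satisfy $m_\ph\le\Lambda\rs$ for some constant $\Lambda$, and let $\psi_t\in\cC$ satisfy $0\le\psi_t-\ph\le t$. For every $\kappa>0$,
\[
\int_{\{|\nabla\psi_t-\nabla\ph|\ge\kappa\}}\sigma_{\psi_t}\dd\rs=o(t).
\]
\end{lemma}

\begin{proof}
Write $T=\nabla\ph$, $S=\nabla\psi_t$ and $\kappa'=\kappa/(4\sqrt d)$. For a unit vector $e$ and $r>0$, let
\[
E^e_r\coloneqq\{x:e\cdot(T(x+re)-T(x))\ge\kappa'\}.
\]
We first show that $m_\ph(E^e_r)=o(r)$.
The translate $\ph(\cdot+re)$ differs from $\ph$ by a bounded function, and its conjugate has gradient $\nabla\ph^*-re$. So, by \eqref{eq:shift},
\[
I\big(\ph,\ph(\cdot+re)\big)=\int\big[\ph(x+re)+\ph(x-re)-2\ph(x)\big]\dd m_\ph(x)\le2\Lambda c_0r^2.
\]
Hence $\rs(E^e_r\cap\{\sigma_\ph\ge\eps\})=o(r)$ by \eqref{eq:small}.
Also $\rs(E^e_r)\le c_0r/\kappa'$ by \eqref{eq:shift}.
Thus $m_\ph(E^e_r)\le\eps c_0r/\kappa'+o(r)$ for every $\eps>0$, as required.

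Let $W_t$ be the set of points where $\ph$ and $\psi_t$ are twice differentiable and $|S-T|\ge\kappa$.
Let $Y_t$ be its image under $(S+T)/2$. By the area formula,
\begin{equation}\label{eq:Yt}
\gamma(Y_t)\ge\frac{\gamma_-}{2^d}\int_{W_t}\det D^2\psi_t\dd x\ge\frac{\gamma_-}{2^d\gamma_+}\int_{W_t}\sigma_{\psi_t}\dd\rs.
\end{equation}
Set $r=t/\kappa'$.
Since $m_\ph$ is absolutely continuous, for a.e.\ $y\in Y_t$ the point $x'=\nabla\ph^*(y)$ exists and $\ph$ is differentiable at $x'$ and at all $x'\pm re_i$. In particular $T(x')=y$.
Write $y=(S(x)+T(x))/2$ with $x\in W_t$, and let $G(z,w)\coloneqq\ph(z)+\ph^*(w)-z\cdot w\ge0$.
From $\ph^*\le\psi_t^*+t$ and $\ph\le\psi_t$ we get $G(x,S(x))\le t$.
The quantity
\[
G(z,S(x))+G(z,T(x))-2G(z,y)
\]
does not depend on $z$.
It is at most $t$ at $z=x$, and at least $G(x',S(x))$ at $z=x'$.
So $G(x',S(x))\le t$.

Since $|S(x)-y|\ge\kappa/2$, some $e\in\{\pm e_1,\dots,\pm e_d\}$ satisfies $e\cdot(S(x)-y)\ge2\kappa'$. Then
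\[
r\,e\cdot T(x'+re)\ge\ph(x'+re)-\ph(x')\ge r\,e\cdot S(x)-t\ge r\,e\cdot T(x')+r\kappa',
\]
that is, $x'\in E^e_r$.
Hence $\gamma(Y_t)\le\sum_em_\ph(E^e_r)=o(t)$, and \eqref{eq:Yt} concludes the proof.
\end{proof}

\subsection{Descent directions from an obstacle problem}
For $p<h(0)$, the supremum $\Xi^*(p)\coloneqq\sup_{a\ge0}\{pa-\Xi(a)\}$ is attained at a unique point $\beta(p)$.
The function $\Xi^*$ is nondecreasing and $C^1$, with derivative $\beta$.
Moreover $\beta$ is nondecreasing, $\beta(0)=1$, and
\begin{equation}\label{eq:limits}
\beta(p)\to\infty,\qquad\Xi^*(p)=\sup_{s>0}\frac{p-h(s)}s\to-h'(0)\qquad\text{as }p\uparrow h(0).
\end{equation}
The first limit uses the strict convexity of $\Xi$.
Set $Q(a,p)\coloneqq\Xi(a)+\Xi^*(p)-pa$. It is nonnegative and vanishes only when $a=\beta(p)$.

Our competitor solves an equation of Aubin--Yau type between two obstacles.
See \cite{Ber19} for the small-parameter limit of such equations and \cite{Sav} for the Monge--Amp\`ere obstacle problem.
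We derive the optimality condition by the variation of Gangbo \cite{Gan}.

\begin{lemma}[The obstacle problem decreases the divergence]\label{lem:obstacle}
Let $\ph\in\cC$ with $\J(\nabla\ph)<\infty$, let $0\le p_0<p_1<h(0)$ and let $t>0$.
There is $\psi\in\cC$ such that $u\coloneqq(\psi-\ph)/t$ takes values in $[p_0,p_1]$ and
\begin{equation}\label{eq:EL}
m_\psi\le\beta(u)\rs\ \text{ on }\{u<p_1\},\qquad m_\psi\ge\beta(u)\rs\ \text{ on }\{u>p_0\}.
\end{equation}
Moreover, with $U\coloneqq\{p_0<u<p_1\}$,
\begin{equation}\label{eq:gain}
\J(\nabla\ph)-\J(\nabla\psi)\ge\frac{I(\ph,\psi)}t+\int_UQ(\sigma_\ph,u)\dd\rs.
\end{equation}
\end{lemma}

\begin{proof}
Among continuous functions $\psi$ with $\ph+tp_0\le\psi\le\ph+tp_1$, minimize
\[
\int_{O_\ph}(\psi^*-\ph^*)\dd\gamma+t\int\Xi^*\Big(\frac{\psi-\ph}t\Big)\dd\rs.
\]
Both integrands are uniformly bounded.
Replacing $\psi$ by its convex envelope preserves the constraints and the first term, and does not increase the second.
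So there is a minimizing sequence $\psi_j\in\cC$, which we may assume to converge locally uniformly to some $\psi\in\cC$.
Since $\liminf_j\psi_j^*\ge\psi^*$, Fatou's lemma shows that $\psi$ is a minimizer.

Let $\chi$ be continuous with compact support, and let $\psi^*$ be differentiable at $y\in O_\ph$.
Any point that attains the supremum defining $(\psi+\eta\chi)^*(y)$ up to $\eta^2$ is an $O(|\eta|)$-subgradient of $\psi^*$ at $y$.
It therefore tends to $\nabla\psi^*(y)$ as $\eta\to0$. It follows that
\[
\eta^{-1}\big[(\psi+\eta\chi)^*(y)-\psi^*(y)\big]\to-\chi(\nabla\psi^*(y)),
\]
and these quotients are bounded by $\|\chi\|_\infty$.
The derivative of the objective in the direction $\chi$ is thus $\int\chi\beta(u)\dd\rs-\int\chi\dd m_\psi$.
It must be nonnegative when $\chi\ge0$ is supported in the open set $\{u<p_1\}$, and when $\chi\le0$ is supported in $\{u>p_0\}$.
This is \eqref{eq:EL}.

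By \eqref{eq:EL}, $m_\psi^\perp$ is concentrated on $\{u=p_1\}$.
At a point $x$ of this set $\psi-\ph$ is maximal, so $\partial\psi(x)\subset\partial\ph(x)$.
Hence $\nu\coloneqq m_\ph^\perp-m_\psi^\perp$ is a nonnegative measure. Its mass is $\int(\sigma_\psi-\sigma_\ph)\dd\rs$.
If $h(0)=\infty$, then $\int\sigma_\ph\dd\rs=1$ by \eqref{eq:J}, and so $\nu=0$.

Outside $U$ we have $\sigma_\psi=\sigma_\ph$ a.e., by locality.
On $U$ we have $\sigma_\psi=\beta(u)$ a.e., and thus
\[
\Xi(\sigma_\ph)-\Xi(\sigma_\psi)=Q(\sigma_\ph,u)+u(\sigma_\ph-\sigma_\psi).
\]
Formula \eqref{eq:J} now gives
\[
\J(\nabla\ph)-\J(\nabla\psi)=\int_UQ(\sigma_\ph,u)\dd\rs+\int u(\sigma_\ph-\sigma_\psi)\dd\rs+h(0)\nu(\bR^d).
\]
Since $u\le h(0)$, the last two terms add up to at least $\int u\dd(m_\ph-m_\psi)=I(\ph,\psi)/t$.
\end{proof}

\subsection{Uniqueness of the fixed point}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
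Clearly $f^\star$ is a fixed point.
Let $T=\nabla\ph$ be any fixed point, and write $\sigma=\sigma_\ph$ and $L=1/(2\tau)$.
Taking $S=f^\star$ in \eqref{eq:fixed} shows that $\J(T)<\infty$.
We prove that $\sigma=1$ a.e. By \eqref{eq:J}, this gives $\J(T)=0$ and $T=f^\star$.
\smallskip

\noindent\emph{Step 1: a criterion for an upper bound on $\sigma$.}
Fix $0\le p_0<p_1<h(0)$.
Let $\psi_t,u_t,U_t$ be given by Lemma~\ref{lem:obstacle}, and put $v_t=tu_t$ and $I_t=I(\ph,\psi_t)\ge0$.
By \eqref{eq:gain}, \eqref{eq:fixed} and \eqref{eq:ibp},
\begin{equation}\label{eq:basic}
\frac{I_t}t+\int_{U_t}Q(\sigma,u_t)\dd\rs\le L\|\nabla v_t\|^2\le Ct.
\end{equation}
In particular $I_t=O(t^2)$.
Almost everywhere, $\nabla v_t=0$ outside $U_t$ and $\sigma_{\psi_t}=\beta(u_t)\ge1$ on $U_t$.
Apply \eqref{eq:energy} with the two potentials exchanged, then Cauchy--Schwarz and \eqref{eq:ibp}. This gives
\begin{equation}\label{eq:L1}
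\Big(\int|\nabla v_t|\dd\rs\Big)^2\le\int_{U_t}\frac{|\nabla v_t|^2}{\tr D^2\psi_t}\dd\rs\int\tr D^2\psi_t\dd\rs\le CI_t.
\end{equation}
Since $|\nabla v_t|\le R$, it follows that for every Borel set $E$ and every $\kappa>0$,
\begin{equation}\label{eq:split}
\int_E|\nabla v_t|^2\dd\rs\le C\kappa t+R^2\rs(E\cap\{|\nabla v_t|\ge\kappa\}),
\end{equation}
with $C$ independent of $\kappa$ and $t$. We claim that
\begin{equation}\label{eq:criterion}
\|\nabla v_t\|^2=o(t)\quad\Longrightarrow\quad\sigma\le\beta(p_0)\ \text{ a.e.}
\end{equation}
Indeed, the hypothesis and \eqref{eq:basic} give $I_t=o(t^2)$, so $\int|\nabla u_t|\dd\rs\to0$ by \eqref{eq:L1}.
By the Poincar\'e inequality on balls, $u_t$ converges a.e.\ to a constant $p\in[p_0,p_1]$ along a sequence $t\to0$.
By \eqref{eq:basic}, we may also assume that $\mathbf 1_{U_t}Q(\sigma,u_t)\to0$ a.e.
Thus $\sigma(x)=\beta(p)$ at a.e.\ point $x$ that lies in infinitely many $U_t$.
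By locality and \eqref{eq:EL}, $\sigma\le\beta(p_0)$ a.e.\ on $\{u_t=p_0\}$ and $\sigma\ge\beta(p_1)$ a.e.\ on $\{u_t=p_1\}$.

If $p=p_0$, almost every point eventually lies in $\{u_t<p_1\}$, so $\sigma\le\beta(p_0)$ a.e.
If $p>p_0$, almost every point eventually lies in $\{u_t>p_0\}$, so $\sigma\ge\beta(p)\ge1$ a.e.
As $\int\sigma\dd\rs\le1$, this forces $\sigma=1\le\beta(p_0)$. This proves \eqref{eq:criterion}.
\smallskip

\noindent\emph{Step 2: $\sigma$ is bounded.}
By (A3) and \eqref{eq:limits}, we can choose $0\le p_0<p_1<h(0)$ with $\Xi(0)+\Xi^*(p_0)>LR^2$.
There are then $\eps,\eta>0$ such that
\[
Q(a,p)\ge\Xi(a)+\Xi^*(p_0)-p_1a\ge LR^2+\eta\qquad\text{for }0\le a<\eps,\ p\in[p_0,p_1].
\]
By \eqref{eq:small} and \eqref{eq:split}, in which $\kappa$ is arbitrary, $\int_{\{\sigma\ge\eps\}}|\nabla v_t|^2\dd\rs=o(t)$.
With $Z_t\coloneqq U_t\cap\{\sigma<\eps\}$, inequality \eqref{eq:basic} therefore gives
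\[
(LR^2+\eta)\rs(Z_t)\le L\|\nabla v_t\|^2\le LR^2\rs(Z_t)+o(t).
\]
Hence $\rs(Z_t)=o(t)$ and $\|\nabla v_t\|^2=o(t)$.
By \eqref{eq:criterion}, $\sigma\le\Lambda\coloneqq\beta(p_0)$ a.e.
\smallskip

\noindent\emph{Step 3: $\int\sigma\dd\rs=1$.}
If $h(0)=\infty$, this follows from \eqref{eq:J}. Assume $h(0)<\infty$.
Choose $\theta\in(0,1)$ with $L\theta^2R^2<\Psi(\Lambda)-\Psi(2\Lambda)$, and put $\Lambda'=2\Lambda/(\gamma_-\theta^d)$.
We claim that
\begin{equation}\label{eq:barrier}
\psi\in\cC,\quad\psi\ge\ph,\quad\det D^2\psi\ge\Lambda'\rs\ \text{ a.e.\ on }E\coloneqq\{\psi>\ph\}\quad\Longrightarrow\quad\psi=\ph.
\end{equation}
Indeed, $\ph_\theta=(1-\theta)\ph+\theta\psi$ coincides with $\ph$ outside $E$, and $\sigma_{\ph_\theta}\ge2\Lambda$ a.e.\ on $E$.
By \eqref{eq:J2} and \eqref{eq:fixed},
\[
\big(\Psi(\Lambda)-\Psi(2\Lambda)\big)\rs(E)\le\J(T)-\J(\nabla\ph_\theta)\le L\theta^2R^2\rs(E).
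\]
So the open set $E$ is negligible, hence empty.

Apply Lemma~\ref{lem:obstacle} with $t=1$ and new levels $p_0<p_1$ such that $\beta(p_0)\ge\gamma_+\Lambda'$, which \eqref{eq:limits} allows.
By the second inequality in \eqref{eq:EL}, the function $\psi-p_0$ meets the conditions in \eqref{eq:barrier}. So $u\equiv p_0$.
The first inequality then gives $m_\ph=m_\psi\le\beta(p_0)\rs$, and thus $m_\ph^\perp=0$.

It remains to show that $\gamma(O_\ph)=1$.
If not, there is a ball $\overline B(y,r)\subset Y$ with $\ph^*(y)=\infty$. Let
\[
q_b(x)\coloneqq y\cdot x+r\sqrt{1+|x|^2}-b,\qquad\text{so that}\quad\det D^2q_b=r^d(1+|x|^2)^{-(d+2)/2}.
\]
The set $\{q_b>\ph\}$ is nonempty for every $b$, and it leaves every compact set as $b\to\infty$.
By (A1), $\psi=\max(\ph,q_b)$ contradicts \eqref{eq:barrier} for large $b$.
\smallskip

\noindent\emph{Step 4: conclusion.}
By Steps 2 and 3, $m_\ph=\sigma\rs\le\Lambda\rs$.
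Return to Step 1 with $p_0=0$ and $0<p_1<\min\{1,h(0)\}$.
Since $\sigma_{\psi_t}\ge1$ a.e.\ where $\nabla v_t\ne0$, Lemma~\ref{lem:layer} gives $\rs(\{|\nabla v_t|\ge\kappa\})=o(t)$ for every $\kappa>0$.
By \eqref{eq:split}, $\|\nabla v_t\|^2=o(t)$.
By \eqref{eq:criterion}, $\sigma\le\beta(0)=1$ a.e., and Step 3 forces $\sigma=1$ a.e.
\end{proof}

\begin{remark}[On the lower bound for the target]
The lower bound in (A2) cannot simply be dropped.
Let $Y=[0,3]$, let $\gamma$ be uniform on $[0,1]\cup[2,3]$, and take the KL divergence.
Let $T_q\in K$ generate the mixture of the uniform laws on the two intervals with weights $q$ and $1-q$.
Its energy is $\ell(q)=q\log(2q)+(1-q)\log(2-2q)$.
A map $S$ of finite energy that gives mass $q'$ to $[0,1]$ satisfies $\J(S)\ge\ell(q')$ and $\|S-T_q\|^2\ge|q'-q|$.
By convexity of $\ell$, every $T_q$ with $|\ell'(q)|\le1/(2\tau)$ is a fixed point.
\end{remark}

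\begin{remark}[On the convex case]
For a convex functional, every fixed point is a minimizer.
So, in the setting of \cite[Prop.~2.6]{DLVb} with a unique minimizer, Lemma~\ref{lem:transfer} upgrades the iterated limit to a joint limit whenever $K$ is compact.
Without compactness this upgrade is false, even for $J=\frac12\|\cdot\|^2$ on the whole space with $\tau=1$.

To see this, take an orthonormal basis $(w_j)_{j\ge0}$, and set $w(j+s)=\cos(\frac\pi2s)w_j+\sin(\frac\pi2s)w_{j+1}$ for $s\in[0,1]$.
Let $N_1=1$, $N_{n+1}=N_n+n+1$ and $c_n(s)=\frac snw(N_n+s)$.
The sets $K_n=\operatorname{span}\{w_j:j<N_n\}\cup c_n([0,n])$ increase and have dense union.
If $g\in c_n([0,n])$, each $S\in K_n$ is either orthogonal to $g$ or has norm at least $\|g\|-2/n$.
Hence $\inf_{K_n}\Phi(\cdot,g)\ge J(g)-2/n$.
The sequence $g^n_k=c_n(\min\{k/n,n\})$ thus satisfies \eqref{eq:scheme} with $\eps_n=O(1/n)$.
It starts at the minimizer and has norm $1$ for all $k\ge n^2$.
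\end{remark}

\section{Conclusion}

\noindent\textbf{Contribution.}
Convexity of the lifted objective is not needed for implicit Gauss--Newton drifting to converge.
On gradients of convex functions, with a target bounded above and below on a convex body, every strictly convex and non-Lipschitz $h$ leads to the Brenier map, for every step size and every initialization.
This supplies the kind of functionals asked for in \cite{DLVb}.
The guarantee holds at all large times for a network of fixed size.
When $h(0)<\infty$, it holds for an explicit architecture and for targets estimated from samples.
\smallskip

\noindent\textbf{Open questions.}
\emph{Rates.} Our proof uses compactness and gives no bound on $N$ in terms of $\delta$.
\\\emph{Weaker assumptions.} We do not know whether (A3) is needed for Lipschitz $h$, and we do not treat targets with unbounded support.
When $h(0)=\infty$, density in energy remains a hypothesis on the architecture.
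\\\emph{The explicit scheme.} As in \cite{DLVb}, each proximal problem is assumed to be solved over $K_n$ up to a small tolerance.
Our results do not cover the scheme that takes a single linearized step instead.

\begin{thebibliography}{DLV26b}
\small
\bibitem[AGS08]{AGS} L.~Ambrosio, N.~Gigli, G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. 2nd ed., Birkh\"auser, 2008.
\bibitem[Aub84]{Aub} T.~Aubin. R\'eduction du cas positif de l'\'equation de Monge--Amp\`ere sur les vari\'et\'es k\"ahl\'eriennes compactes \`a la d\'emonstration d'une in\'egalit\'e. \emph{J. Funct. Anal.} 57 (1984).
\bibitem[BMZ24]{BMZ} R.~Baptista, Y.~Marzouk, O.~Zahm. On the representation and learning of monotone triangular transport maps. \emph{Found. Comput. Math.} 24 (2024).
\bibitem[Ber19]{Ber19} R.~J.~Berman. From Monge--Amp\`ere equations to envelopes and geodesic rays in the zero temperature limit. \emph{Math. Z.} 291 (2019).
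\bibitem[Ber21]{Ber21} R.~J.~Berman. Convergence rates for discretized Monge--Amp\`ere equations and quantitative stability of optimal transport. \emph{Found. Comput. Math.} 21 (2021).
\bibitem[Bre91]{Bre} Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.} 44 (1991).
\bibitem[CGP20]{CGP} G.~Calafiore, S.~Gaubert, C.~Possieri. Log-sum-exp neural networks and posynomial models for convex and log-log-convex data. \emph{IEEE Trans. Neural Netw. Learn. Syst.} 31 (2020).
\bibitem[DL25]{DL} N.~Deb, T.~Liang. No-regret generative modeling via parabolic Monge--Amp\`ere PDE. arXiv:2504.09279.
\bibitem[DM23]{DM} A.~Delalande, Q.~M\'erigot. Quantitative stability of optimal transport maps under variations of the target measure. \emph{Duke Math. J.} 172 (2023).
\bibitem[Den+26]{Deng} M.~Deng et al. Generative modeling via drifting. Preprint, 2026.
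\bibitem[DG85]{DG} L.~Devroye, L.~Gy\"orfi. \emph{Nonparametric Density Estimation: The $L_1$ View}. Wiley, 1985.
\bibitem[DLV26a]{DLVa} T.~Dumont, T.~Lacombe, F.-X.~Vialard. Learning Monge maps with constrained drifting models. arXiv:2603.25182.
\bibitem[DLV26b]{DLVb} T.~Dumont, T.~Lacombe, F.-X.~Vialard. Gauss--Newton drifting extends natural gradient descent. arXiv:2609.17167.
\bibitem[Gan94]{Gan} W.~Gangbo. An elementary proof of the polar factorization of vector-valued functions. \emph{Arch. Rational Mech. Anal.} 128 (1994).
\bibitem[Jin+24]{Jin} Y.~Jin, S.~Liu, H.~Wu, X.~Ye, H.~Zhou. Parameterized Wasserstein gradient flow. arXiv:2404.19133.
\bibitem[Las+24]{LMSS} R.-A.~Lascu, M.~B.~Majka, D.~\v{S}i\v{s}ka, {\L}.~Szpruch. Linear convergence of proximal descent schemes on the Wasserstein space. arXiv:2411.15067.
\bibitem[LMS18]{LMS} M.~Liero, A.~Mielke, G.~Savar\'e. Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. \emph{Invent. Math.} 211 (2018).
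\bibitem[McC97]{McC} R.~J.~McCann. A convexity principle for interacting gases. \emph{Adv. Math.} 128 (1997).
\bibitem[NCT16]{NCT} S.~Nowozin, B.~Cseke, R.~Tomioka. $f$-GAN: training generative neural samplers using variational divergence minimization. \emph{NeurIPS}, 2016.
\bibitem[Sav05]{Sav} O.~Savin. The obstacle problem for Monge Ampere equation. \emph{Calc. Var. Partial Differential Equations} 22 (2005).
\bibitem[ZWY26]{ZWY} S.~Zheng, Y.~Wang, H.~Yang. Global convergence and error propagation in neural gradient flows: a Riemannian optimization framework. arXiv:2605.27779.
\end{thebibliography}

\appendix

\section{Notation}
Absolutely continuous measures are identified with their densities, and $T_*\mu$ is the image of $\mu$ under $T$.
The norm of $L^2(\rs;\bR^d)$ is $\|\cdot\|$, and $(e_i)$ is the canonical basis of $\bR^d$.
The conjugate of $\ph$ is $\ph^*(y)=\sup_x\{x\cdot y-\ph(x)\}$, and $\dom\ph^*=\{\ph^*<\infty\}$.
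For convex $\ph$, $\partial\ph$ is the subdifferential and $D^2\ph$ is the pointwise (Alexandrov) Hessian.
We use the convention $\infty\cdot0=0$.
The symbols $O$ and $o$ in $t$ or $r$ refer to the limit at $0^+$.

\section{Standard facts and omitted proofs}

\subsection{Convex potentials}\label{app:facts}
We use the following facts; see \cite[Sec.~4 and Appendix]{McC} and \cite[Sec.~5.5]{AGS}.
A convex function $\ph:\bR^d\to\bR$ is twice differentiable on a Borel set $X_\ph$ of full measure, and $D^2\ph$ is the density of the absolutely continuous part of its distributional Hessian.
If two convex functions differ by a constant on a Borel set, their gradients and Hessians agree a.e.\ on it (\emph{locality}).
Almost every $y$ belongs to $\partial\ph(x)$ for at most one $x$, and the \emph{area formula} reads
\begin{equation}\label{eq:area}
\int_{\nabla\ph(E)}\chi(y)\dd y=\int_E\chi(\nabla\ph)\det D^2\ph\dd x\qquad\text{for Borel }E\subset X_\ph\text{ and }\chi\ge0.
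\end{equation}
If $x\in X_\ph$ and $D^2\ph(x)>0$, then $\ph^*$ is twice differentiable at $\nabla\ph(x)$, with Hessian $D^2\ph(x)^{-1}$.

A finite convex function belongs to $\cC$ exactly when $\dom\ph^*\subset Y$.
The elements of $\cC$ are equi-Lipschitz, and locally uniform convergence of convex functions implies a.e.\ convergence of their gradients.
So $K$ is compact, by the Arzel\`a--Ascoli theorem and dominated convergence.
The divergence $D_h$ is jointly lower semicontinuous for the narrow convergence of measures \cite[Cor.~2.9]{LMS}. Hence $\J$ is lower semicontinuous.

\begin{lemma}[Integration by parts]
Let $c_0\coloneqq\max_{y\in Y}|y|\,\|\nabla\rs\|_{L^1}$. For $\ph,\psi\in\cC$,
\begin{equation}\label{eq:ibp}
\int\tr D^2\ph\dd\rs\le c_0,\qquad\|\nabla\psi-\nabla\ph\|^2\le4c_0\|\psi-\ph\|_\infty.
\end{equation}
For every unit vector $e$ and $r>0$, the following integrands are nonnegative, and
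\begin{equation}\label{eq:shift}
\begin{aligned}
\int e\cdot\big(\nabla\ph(x+re)-\nabla\ph(x)\big)\dd\rs(x)&\le c_0r,\\
\int\big[\ph(x+re)+\ph(x-re)-2\ph(x)\big]\dd\rs(x)&\le2c_0r^2.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
The distributional Laplacian $\Delta\ph$ is a nonnegative measure.
Since $\nabla\ph$ is bounded and $\rs\in W^{1,1}$, integration by parts with a cutoff gives $\int\rs\dd(\Delta\ph)=-\int\nabla\ph\cdot\nabla\rs\dd x\le c_0$.
Likewise, for bounded $v=\psi-\ph$,
\[
\|\nabla v\|^2=\int v\rs\dd(\Delta\ph-\Delta\psi)-\int v\nabla v\cdot\nabla\rs\dd x\le4c_0\|v\|_\infty.
\]
The first bound in \eqref{eq:shift} follows from $\|\rs(\cdot-re)-\rs\|_{L^1}\le r\|\nabla\rs\|_{L^1}$.
The second follows from the first, applied to $\pm e$, and from $\ph(x\pm re)-\ph(x)\le\pm r\,e\cdot\nabla\ph(x\pm re)$.
\end{proof}

\subsection{Softmax networks}\label{app:net}
Here $h(0)<\infty$. For $S=\nabla\psi\in K$ we write $\sigma_S=\sigma_\psi$ and $DS=D^2\psi$.

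\begin{lemma}[Upper semicontinuity]\label{lem:usc}
Let $S_j,S\in K$ satisfy $S_j\to S$ and $DS_j\to DS$ a.e.
If the functions $\Psi(\sigma_{S_j})$ are bounded above by a common constant, then $\limsup_j\J(S_j)\le\J(S)$.
\end{lemma}

\begin{proof}
Let $X_i$ be the set where $\det DS\ge\rs/i$ and $\det DS_j\ge\rs/i$ for all $j\ge i$.
These sets exhaust $\{\det DS>0\}$ up to a null set.
By \eqref{eq:area}, the images of $\rs|_{X_i}$ under $S$ and under $S_j$, $j\ge i$, have densities at most $i$.
Approximating $\gamma$ in $L^1(Y)$ by continuous functions, we deduce that $\gamma(S_j)\to\gamma(S)$ in $L^1(\rs|_{X_i})$.
So every subsequence has a further subsequence along which $\sigma_{S_j}\to\sigma_S$ a.e.; on $\{\det DS=0\}$ this holds because $\gamma$ is bounded.
We conclude by \eqref{eq:J2} and the reverse Fatou lemma.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:net}]
The maps \eqref{eq:net} belong to $K$, and splitting one neuron into two shows that $K_n\subset K_{n+1}$.
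By (A1), $\det DT^\circ\ge c\rs$ for some $c>0$. Hence
\begin{equation}\label{eq:skip}
\det D\big(\alpha T^\circ+(1-\alpha)S\big)\ge c\,\alpha^d\rs\qquad\text{for all }S\in K.
\end{equation}
Let $T\in K$ have finite energy.
We approximate it in several stages, none of which increases the energy in the limit. A diagonal argument then gives density in energy.

First, if $h'(\infty)=\infty$, we may assume that $\sigma_T$ is bounded below by a positive constant.
Indeed, in that case $T_*\rs=s\gamma$.
Let $s_j=(1-\eta_j)\min\{s,j\}+2\eta_j$, where $\eta_j\ge0$ normalizes the mass, so that $\eta_j\to0$.
Then $s_j$ is bounded, $s_j\to s$ in $L^1(\gamma)$ and $h(s_j)\le h(s)+\eta_jh(2)$.
The Brenier maps onto $s_j\gamma$ converge to $T$, by compactness of $K$ and uniqueness in Brenier's theorem.
If $h'(\infty)<\infty$, this stage is not needed, because $\Psi$ is bounded above.

Next, let $T_\alpha=\alpha T^\circ+(1-\alpha)T$.
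For $\alpha\le1/2$ we have $\sigma_{T_\alpha}\ge2^{-d}(\gamma_-/\gamma_+)\sigma_T$, so Lemma~\ref{lem:usc} applies as $\alpha\to0$.
By \eqref{eq:skip}, we may therefore assume in all cases that $\sigma_T$ is bounded below by a positive constant.
Repeating this stage, it suffices to approximate $T_\alpha$ for such a $T=\nabla\ph$ and a fixed $\alpha$.

Let $\ph_\lambda(x)\coloneqq\lambda^{-1}\log\int_Ye^{\lambda(x\cdot y-\ph^*(y))}\dd y$.
Fix $x\in X_\ph$ with $A=D^2\ph(x)>0$, which is the case for a.e.\ $x$. The convex function
\[
G(z)\coloneqq\ph(x)+\ph^*(T(x)+z)-x\cdot(T(x)+z)
\]
equals $\frac12A^{-1}z\cdot z+o(|z|^2)$ near $0$, and is thus at least $c_x\min\{|z|^2,|z|\}$ for some $c_x>0$.
The probability measure proportional to $e^{-\lambda G(z)}\dd z$ has mean $\nabla\ph_\lambda(x)-T(x)$ and covariance $D^2\ph_\lambda(x)/\lambda$.
Rescaling $z$ by $\sqrt\lambda$ and using dominated convergence, we get $\nabla\ph_\lambda(x)\to T(x)$ and $D^2\ph_\lambda(x)\to A$ as $\lambda\to\infty$.
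For fixed $\lambda$, approximate the finite measure $e^{-\lambda\ph^*(y)}\dd y$ narrowly by finitely supported positive measures on $Y$.
The resulting log-sum-exp functions converge to $\ph_\lambda$ pointwise, together with their first two derivatives.
After mixing with $\alpha T^\circ$, Lemma~\ref{lem:usc} applies to both limits thanks to \eqref{eq:skip}.
This proves density in energy.

Finally, let $J_n(S)\coloneqq D_h(S_*\rs\,|\,\gamma_n)$ on $K_n$ and $J_n\coloneqq+\infty$ elsewhere.
The $\liminf$ inequality toward $\J$ follows from the joint lower semicontinuity of $D_h$.
For a fixed network $S$, the density $\mu$ of $S_*\rs$ is bounded by \eqref{eq:skip}.
So, for large $n$, $J_n(S)=\int_Y\gamma_nh(\mu/\gamma_n)\dd y$, and this tends to $\J(S)$ by bounded convergence in measure.
Density in energy and a diagonal argument now give recovery sequences.
Thus $J_n$ $\Gamma$-converges to $\J$, and Proposition~\ref{prop:fixed} and Lemma~\ref{lem:transfer} conclude the proof.
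\end{proof}

\end{document}
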